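\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OT}{\mathrm{OT}_\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
\textbf{\Large Second-Order Differentiation of Entropic Optimal Transport\\[1mm]
from a Single Inequality}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Newton-type methods for fitting point clouds with an entropic optimal transport
(EOT) loss need the Hessian of that loss with respect to the points. Li, Lu, Tao
and Ye expressed this Hessian through the pseudoinverse of a singular block
matrix. Existing derivations differentiate the optimality conditions, a step that
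is justified by removing a redundant constraint and applying the implicit function
theorem. We give a direct proof. For a perturbed cost, we write down a coupling
that is affine in the perturbation and has exactly the prescribed marginals. The
inequality $(p-q)^2\le(p-q)(\log p-\log q)$ on $(0,1]$ shows that it differs from
the optimal coupling by a quadratic error. This gives the existence and the value
of the derivative at once, and the Hessian follows by the product rule. The proof
covers all positive marginals, all regularization strengths and all twice
differentiable costs.
\end{abstract}

\section{Introduction}

Regularized optimal transport is a standard loss for regression and registration
when the correspondence between samples is unknown \cite{LLTY,PC}. One moves source
points $Y=\{y_k\}_{k=1}^M\subset\R^d$ to fit target points
$\{y_j^*\}_{j=1}^N\subset\R^d$. The two clouds carry probability vectors $\mu$ and
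$\nu$ with positive entries, and the misfit is the EOT distance $\OT(C,\mu,\nu)$
for the cost matrix $C_{kj}=c(y_k,y_j^*)$.

Second-order optimization of this loss rests on the main theorem of Li, Lu, Tao and
Ye \cite[Section 3.3]{LLTY}. It states that the Hessian with respect to $Y$ is
\begin{equation}\label{eq:intro}
\mathcal T=\frac1\epsilon\,\mathcal R^\top H^\dagger\mathcal R+\mathcal E,
\qquad
H=\begin{bmatrix}\diag(\mu)&\Pi^*\\ (\Pi^*)^\top&\diag(\nu)\end{bmatrix}.
\end{equation}
Here $\Pi^*$ is the optimal coupling, $\dagger$ is the Moore--Penrose inverse, and
$\mathcal R$ and $\mathcal E$ are explicit tensors, recalled in
Theorem~\ref{thm:hessian}. The difficulty in proving \eqref{eq:intro} is to
differentiate $\Pi^*$, which is determined by a nonlinear system with singular
linearization. Earlier work does this by implicit differentiation; see
Section~\ref{sec:previous}.

Our proof starts from the fact that optimality consists of two linear conditions.
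The marginal constraints are linear in $\Pi$, and the Gibbs form is linear in
$\log\Pi$. After a perturbation of the cost, weighted least squares supplies a
matrix $Z$ such that $\Pi^*_{ij}(1+Z_{ij})$ satisfies the first condition exactly
and $\Pi^*_{ij}e^{Z_{ij}}$ satisfies the second exactly. The two conditions involve
orthogonal subspaces. As a result, one inner product bounds the distance to the new
optimum by the norm of $Z-\log(1+Z)$.

The paper contains the following.
\begin{itemize}
\item \emph{A direct proof of the Hessian formula.} We prove \eqref{eq:intro},
including the existence of the Hessian, under the hypotheses of \cite{LLTY}. We use
no implicit or inverse function theorem, no derivative or normalization of the dual
potentials, and no information on the rank or spectrum of $H$. The formula is known;
our contribution is the proof.
\item \emph{An explicit remainder.} The same argument gives a computable error bound
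for the linearized coupling (Lemma~\ref{lem:key}).
\item \emph{The companion theorems.} For completeness, we also give brief proofs of
the two gradient formulas and the two spectral theorems of \cite{LLTY}.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:background} fixes notation and recalls the optimality condition.
Section~\ref{sec:diff} reviews earlier derivations and proves the Hessian formula.
Section~\ref{sec:spectrum}, on which that proof does not depend, treats the spectrum
of $H$.

\section{Entropic Loss and Optimal Coupling}\label{sec:background}

We give $\R^{M\times N}$ the Frobenius inner product and norm. Expressions such as
$\log X$ and $1+X$ are read entrywise. Define the linear map
$A:\R^{M+N}\to\R^{M\times N}$, with its adjoint, by
\[
A(f,g)_{ij}=f_i+g_j,\qquad A^\top X=(X\one_N,\;X^\top\one_M).
\]
A \emph{coupling} is a matrix $\Pi\ge0$ with $A^\top\Pi=(\mu,\nu)$. Its entries are
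at most $1$. The difference of two couplings lies in $\ker A^\top$, so it is
orthogonal to $\ran A$.

We fix $\mu$, $\nu$ and $\epsilon>0$, and omit the marginals from the notation. The
EOT distance is
\begin{equation}\label{eq:eot}
\OT(C)=\min_{\text{couplings }\Pi}\ \ip{C}{\Pi}
+\epsilon\sum_{i,j}\Pi_{ij}\log\frac{\Pi_{ij}}{\mu_i\nu_j}.
\end{equation}
The only fact about optimal transport that we need is the classical Gibbs form of
the minimizer \cite[Chapter 4]{PC}, which is also the starting point of the earlier
derivations. Its short proof is recalled in Appendix~\ref{app:gibbs}.

\begin{lemma}[Gibbs form]\label{lem:gibbs}
For every $C\in\R^{M\times N}$, problem \eqref{eq:eot} has a unique minimizer
$\Pi(C)$. It is the only coupling with positive entries that satisfies
\begin{equation}\label{eq:gibbs}
\log\Pi(C)+C/\epsilon\in\ran A .
\end{equation}
\end{lemma}

\section{Differentiation of the Entropic Loss}\label{sec:diff}

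\subsection{Previous derivations}\label{sec:previous}

The proof in \cite{LLTY} takes the differentiability of the dual potentials as
given. It differentiates the marginal equations to obtain a linear system with
matrix $H$, checks solvability by finding $\ker H$ through a Perron--Frobenius type
lemma, and substitutes the solution into the derivative of the gradient. The later
derivation for the quadratic cost in \cite{Flash} also goes through the Jacobians of
the potentials.

The closest work to ours, and the shortest complete route that we know, is the
differentiation of $\Pi(C)$ by Eisenberger et al.\ \cite[Section 4]{Eis} and Dong et
al.\ \cite[Section 3]{Dong}. This route deletes one marginal constraint so that the
rest have full rank, proves that the Jacobian of the Karush--Kuhn--Tucker system is
nonsingular, applies the implicit function theorem, and eliminates the multipliers
by a Schur complement. To reach \eqref{eq:intro}, one then replaces the reduced
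inverse by $H^\dagger$, a variant stated in \cite{Dong}. Lemma~\ref{lem:key} below
replaces all five steps with one orthogonality relation and the Cauchy--Schwarz
inequality.

For compactly supported marginals and a parametric family of costs, Rioux, Goldfeld
and Kato \cite[Proposition 2]{RGK} compute the second derivative, again by the
implicit function theorem. The description of the derivative as the residual of a
weighted projection onto matrices $f_i+g_j$ goes back at least to Galichon and
Salani\'e \cite{GS}; see also \cite[proof of Proposition 8.3]{DLP}. Our candidate for
the derivative is this known one. Testing a candidate along a feasible path, and
bounding an error by a residual through strong convexity, are standard devices in
perturbation analysis \cite{BS}. To our knowledge, they have not been used to prove
\eqref{eq:intro}.

\subsection{Computation of the first-order derivatives}

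Fix $C$, write $\Pi^*=\Pi(C)$, and let $W$ be entrywise multiplication by $\Pi^*$,
that is, $(WX)_{ij}=\Pi^*_{ij}X_{ij}$. Taking row and column sums of
$\Pi^*_{ij}(f_i+g_j)$ gives the first of the identities
\begin{equation}\label{eq:gram}
H=A^\top WA,\qquad HH^\dagger A^\top=A^\top .
\end{equation}
For the second, $W$ is positive definite, so $\ker H=\ker A$. Hence
$\ran H=\ran A^\top$, and $HH^\dagger$ is the identity on this space.

\begin{lemma}[Linearization of the optimal coupling]\label{lem:key}
For $D\in\R^{M\times N}$, set $Z=\frac1\epsilon(AH^\dagger A^\top WD-D)$. If all
entries of $1+Z$ are positive, then
\begin{equation}\label{eq:key}
\|\Pi(C+D)-\Pi^*-WZ\|\le\|Z-\log(1+Z)\| .
\end{equation}
In particular, $\Pi(\cdot)$ is Fr\'echet differentiable at $C$, with
\begin{equation}\label{eq:dPi}
\Pi'(C)=\frac1\epsilon\bigl(WAH^\dagger A^\top W-W\bigr).
\end{equation}
\end{lemma}

\begin{proof}
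Let $P=\Pi(C+D)$ and $Q=\Pi^*+WZ$, so that $Q_{ij}=\Pi^*_{ij}(1+Z_{ij})>0$. By
\eqref{eq:gram}, $A^\top WZ=0$. Thus $Q$ is a coupling, and $P-Q$ is orthogonal to
$\ran A$.

The space $\ran A$ contains $\log P-\log\Pi^*+D/\epsilon$ by \eqref{eq:gibbs}, and
it contains $Z+D/\epsilon$ by the definition of $Z$. So it contains their difference
\[
\log P-\log\Pi^*-Z=(\log P-\log Q)-\bigl(Z-\log(1+Z)\bigr).
\]
The logarithm has slope at least $1$ on $(0,1]$, and therefore
\[
\|P-Q\|^2\le\ip{P-Q}{\log P-\log Q}=\ip{P-Q}{Z-\log(1+Z)} .
\]
The Cauchy--Schwarz inequality gives \eqref{eq:key}. Since $Z$ is linear in $D$,
this bound applies for all small $D$ and its right side is $O(\|D\|^2)$, which
proves \eqref{eq:dPi}.
\end{proof}

The gradient of the loss follows from the usual comparison argument behind Danskin's
theorem.

\begin{corollary}[Gradient of the EOT distance]\label{cor:grad}
The function $\OT$ is differentiable on $\R^{M\times N}$, with
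$\nabla\OT(C)=\Pi(C)$.
\end{corollary}

\begin{proof}
Using the minimizer for each of the costs $C$ and $C+D$ as a competitor for the
other, we get
\[
\ip{\Pi(C+D)}{D}\le\OT(C+D)-\OT(C)\le\ip{\Pi(C)}{D}.
\]
By Lemma~\ref{lem:key}, the two bounds differ by $O(\|D\|^2)$.
\end{proof}

\subsection{Computation of the Hessian}

Now let $C_{kj}=c(y_k,y_j^*)$. As in \cite{LLTY}, define, for $1\le i,k,s\le M$,
$1\le j\le N$ and $1\le t,l\le d$,
\begin{gather*}
\mathcal B_{ktj}=\Pi^*_{kj}\frac{\partial C_{kj}}{\partial(y_k)_t},\qquad
\mathcal R_{ikt}=\delta_{ik}\sum_{j=1}^N\mathcal B_{ktj},\qquad
\mathcal R_{M+j,k,t}=\mathcal B_{ktj},\\
\mathcal E_{ktsl}=\delta_{ks}\sum_{j=1}^N\Pi^*_{kj}
\left(\frac{\partial^2C_{kj}}{\partial(y_k)_t\,\partial(y_k)_l}
-\frac1\epsilon\frac{\partial C_{kj}}{\partial(y_k)_t}
\frac{\partial C_{kj}}{\partial(y_k)_l}\right).
\end{gather*}

\begin{theorem}[Hessian formula of Li, Lu, Tao and Ye]\label{thm:hessian}
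Let $\epsilon>0$, let $\mu$ and $\nu$ be positive probability vectors, and let each
$c(\cdot,y_j^*)$ be twice differentiable. Then $Y\mapsto\OT(C)$ is twice
differentiable, and
\begin{equation}\label{eq:hessian}
\frac{\partial\OT}{\partial(y_k)_t}=\sum_{j=1}^N\mathcal B_{ktj},\qquad
\mathcal T_{ktsl}:=\frac{\partial^2\OT}{\partial(y_k)_t\,\partial(y_s)_l}
=\frac1\epsilon\sum_{i,j=1}^{M+N}\mathcal R_{ikt}(H^\dagger)_{ij}\mathcal R_{jsl}
+\mathcal E_{ktsl}.
\end{equation}
\end{theorem}

\begin{proof}
The matrix $J_{kt}=\partial C/\partial(y_k)_t$ vanishes outside row $k$ and depends
only on $y_k$. By Corollary~\ref{cor:grad},
$\partial\OT/\partial(y_k)_t=\ip{J_{kt}}{\Pi(C)}$, which is the first formula. Both
factors are differentiable in $Y$, so the product rule and \eqref{eq:dPi} give
\[
\mathcal T_{ktsl}
=\frac1\epsilon\,(A^\top WJ_{kt})^\top H^\dagger(A^\top WJ_{sl})
+\left[\Bigl\langle\frac{\partial J_{kt}}{\partial(y_s)_l},\,\Pi^*\Bigr\rangle
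-\frac1\epsilon\ip{J_{kt}}{WJ_{sl}}\right].
\]
The matrix $WJ_{kt}$ has $k$-th row $(\mathcal B_{ktj})_j$ and is zero elsewhere, so
its vector of row and column sums is $A^\top WJ_{kt}=\mathcal R_{\cdot kt}$. The
bracket, written out in entries, is $\mathcal E_{ktsl}$.
\end{proof}

The theorem also covers early stopping, as observed in \cite{LLTY}. A Sinkhorn
iterate of total mass one has the Gibbs form, so by Lemma~\ref{lem:gibbs} it is
optimal for its own marginals. Thus \eqref{eq:hessian} is exact when those marginals
are held fixed. The other differentiation result of \cite{LLTY} is a second
application of the product rule.

\begin{corollary}[Gradient of the Sinkhorn distance]
Let $\widetilde{\mathrm{OT}}_\epsilon(C)=\ip{C}{\Pi(C)}$. The system
$Hr=A^\top WC$ is solvable, and for every solution $r$,
\[
\frac{\partial\widetilde{\mathrm{OT}}_\epsilon}{\partial(y_k)_t}
=\sum_{j=1}^N\Bigl(1-\frac{C_{kj}}\epsilon\Bigr)\mathcal B_{ktj}
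+\frac1\epsilon\,r^\top\mathcal R_{\cdot kt}.
\]
\end{corollary}

\begin{proof}
Solvability follows from \eqref{eq:gram}. The derivative equals
$\ip{J_{kt}}{\Pi^*}+\ip{C}{\Pi'(C)J_{kt}}$. Insert \eqref{eq:dPi} and use
$(Hr)^\top H^\dagger A^\top=r^\top A^\top$, which again follows from
\eqref{eq:gram}.
\end{proof}

\section{Spectrum of the H-matrix}\label{sec:spectrum}

The spectrum of $H$ played no part above, but it governs the numerical evaluation of
\eqref{eq:hessian}. We therefore include the two spectral theorems of
\cite[Section 4]{LLTY}, with proofs by standard linear algebra. In this section
$M,N\ge2$, and $H$ is formed as in \eqref{eq:intro} from an arbitrary coupling $\Pi$
with positive entries.

\subsection{General marginals}

The matrix $H$ is the signless Laplacian of a weighted complete bipartite graph. The
usual argument for such matrices \cite{CRS} takes the place of the
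Perron--Frobenius type lemma.

\begin{theorem}[Kernel of $H$]\label{thm:kernel}
The smallest eigenvalue of $H$ is $0$, and its eigenspace is spanned by
$(\one_M,-\one_N)$.
\end{theorem}

\begin{proof}
For $z=(f,g)$ we have $z^\top Hz=\sum_{i,j}\Pi_{ij}(f_i+g_j)^2\ge0$, with equality
exactly when $f_i=-g_j$ for all $i$ and $j$.
\end{proof}

\subsection{Uniform marginals}

Let $\kappa(H)$ be the largest eigenvalue of $H$ divided by its smallest positive
eigenvalue. Like \cite{LLTY}, we use the singular values
$\sigma_1\ge\sigma_2\ge\cdots$ of $\Pi$. We need neither the eigenvectors of $H$ nor
an assumption on the rank of $\Pi$.

\begin{theorem}[Condition number of $H$]
Suppose that $\mu$ and $\nu$ are uniform. Let $\tau=\frac1M+\frac1N$ and
$\rho=\sigma_1^2-\sigma_2^2$. Then $\rho>0$ and
\[
\frac{\tau^2}{2\rho}\le\kappa(H)\le\frac{\tau^2}{\rho}.
\]
\end{theorem}

\begin{proof}
By symmetry, assume $M\le N$. In orthonormal bases of left and right singular
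vectors of $\Pi$, the matrix $H$ is the direct sum of $\frac1NI_{N-M}$ and the $M$
blocks
$\bigl[\begin{smallmatrix}1/M&\sigma_j\\ \sigma_j&1/N\end{smallmatrix}\bigr]$.
The eigenvalues of block $j$ satisfy
\[
\lambda_j^\pm=\frac\tau2\pm\sqrt{\frac14\Bigl(\frac1M-\frac1N\Bigr)^2+\sigma_j^2},
\qquad \lambda_j^-\lambda_j^+=\frac1{MN}-\sigma_j^2 .
\]
Thus $\lambda_1^-\le\cdots\le\lambda_M^-\le\frac1N\le\frac\tau2
\le\lambda_M^+\le\cdots\le\lambda_1^+$. Theorem~\ref{thm:kernel} gives
$\lambda_1^-=0<\lambda_2^-$. Hence $\lambda_1^+=\tau$, $\sigma_1^2=\frac1{MN}$ and
$\rho=\lambda_2^-\lambda_2^+>0$. It follows that
$\kappa(H)=\tau/\lambda_2^-=\tau\lambda_2^+/\rho$, where
$\frac\tau2\le\lambda_2^+\le\tau$.
\end{proof}

\section{Conclusion}

The Hessian formula for the EOT distance follows from comparing the optimal coupling
with one explicit feasible coupling. The singularity of $H$ needs no separate
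treatment, because $H^\dagger$ enters only through the normal equations of a
least-squares problem, and these are always solvable. Beyond the Gibbs form and
elementary calculus, the proof uses only the orthogonality of $\ker A^\top$ and
$\ran A$ and a lower bound on the slope of the logarithm.

\appendix
\section{Proof of Lemma \ref{lem:gibbs}}\label{app:gibbs}

\begin{proof}
The couplings form a compact convex set containing $\mu\nu^\top$. On this set, the
objective in \eqref{eq:eot} differs by a constant from
$F(\Pi)=\ip{C}{\Pi}+\epsilon\sum_{i,j}\Pi_{ij}(\log\Pi_{ij}-1)$, where $0\log0=0$.
The function $F$ is continuous and strictly convex, so it has a unique minimizer
$\Pi$. Let $m$ be the sum of $\mu_i\nu_j$ over the zero entries of $\Pi$. As
$t\downarrow0$,
\[
F\bigl((1-t)\Pi+t\mu\nu^\top\bigr)-F(\Pi)=\epsilon\,m\,t\log t+O(t).
\]
Minimality forces $m=0$, so $\Pi$ is positive. At any positive coupling, the
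feasible directions form the space $\ker A^\top$. By convexity, such a coupling is
the minimizer exactly when the gradient $C+\epsilon\log\Pi$ of $F$ lies in
$(\ker A^\top)^\perp=\ran A$.
\end{proof}

\end{document}
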